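\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb,fullpage}

\newcommand{\nums}{{\mathbb N}}
\newcommand{\two}{{\{0,1\}}}
\newcommand{\strs}{{\two^*}}
\newcommand{\prefeq}{\sqsubseteq}
\newcommand{\pref}{\sqsubset}
\newcommand{\success}[1]{{S^{\infty}[{#1}]}}
\newcommand{\seqs}{{\bf C}}
\newcommand{\upto}{{\upharpoonright}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{myproof}[1][Proof]{\noindent{\bf #1.}}{\hfill $\Box$\par\bigskip}

\title{For strongly positive computable measures, constructive gales
match supergales at an exponent in $(0,1)$ exactly when it is
left-c.e.\ and $K$-trivial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hitchcock \cite{Hitchcock} and Fenner \cite{Fenner} convert
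constructive supergales into constructive gales by raising the exponent
slightly.  We ask which real exponents need no raising.  For $0<s<1$
and any computable measure $\nu$ whose conditional probabilities are
bounded away from zero, we prove that constructive $\nu$-$s$-gales and
$\nu$-$s$-supergales succeed on the same sequences if and only if $s$
is left-c.e.\ and $K$-trivial.  This condition is sufficient for every
positive computable measure.  It is not necessary for all of Fenner's
well-balanced measures: for one of them the equivalence holds at
Chaitin's $\Omega$, where it fails for the uniform measure.
\end{abstract}

\section{Introduction}

Schnorr \cite{Schnorr} proved that constructive martingales and
constructive supermartingales succeed on the same sequences.  Lutz
\cite{Lutz} generalized both kinds of strategy by introducing a real
exponent $s$, and defined constructive dimension as the infimum of the
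exponents at which a constructive supergale succeeds.  Hitchcock
\cite{Hitchcock}, for the uniform measure, and Fenner \cite{Fenner},
for all well-balanced computable measures, showed that gales give the
same infimum.

Fenner's theorem treats its two exponents differently.  The supergale
may have any real exponent $s$, while the gale has a larger,
computable exponent $s'$.  This leaves out the case in which $s$ is
the dimension itself, and dimensions need not be computable.  So for
which real numbers $s$ does Schnorr's theorem hold as it stands, with
the same exponent on both sides?

We answer this for $0<s<1$ and every computable measure that is
strongly positive, meaning that its conditional probabilities are
bounded away from zero.  The exponents in question are exactly the
left-c.e.\ $K$-trivial reals (Theorem~\ref{thm:main}).  In particular,
some noncomputable exponents qualify.  At every other exponent in
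$(0,1)$ there is a sequence on which a constructive supergale succeeds
and all constructive gales are bounded.  Thus, among left-c.e.\ reals,
$K$-triviality is characterized by a property of betting strategies
that mentions neither oracles nor Kolmogorov complexity.

The closest earlier questions concern computable exponents.  Hitchcock
asked whether the increase in the exponent can be avoided for the
uniform measure, and Fenner asked whether his balance condition can be
weakened.  The easier half of our result (Theorem~\ref{thm:suff})
holds for all positive computable measures and gives affirmative
answers to both.  Noncomputable exponents were considered by Staiger
\cite{Staiger}, who noted that a nonzero \emph{computable} gale has a
computable exponent, and compared computable supergales with
martingales at a noncomputable dimension.  We know of no earlier
comparison of constructive gales and supergales at the same
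noncomputable exponent.

Most of our work goes into the necessity of $K$-triviality, and here
the hypothesis on the measure cannot be relaxed to Fenner's.  For each
complex left-c.e.\ exponent in $(0,1)$, such as Chaitin's $\Omega$, we
construct a well-balanced computable measure for which gales do match
supergales (Theorem~\ref{thm:lopsided}).  We do not classify the
exponents for a general well-balanced measure.

\section{Preliminaries}

Our notation follows \cite{Fenner,Lutz}; see \cite{DH} for background
on Kolmogorov complexity.  Cantor space is $\seqs$, the empty string is
$\lambda$, and $\prefeq$ and $\pref$ are the prefix and proper prefix
relations.  Bit positions are numbered from $0$.  A real-valued
function $d$ on $\strs$ is \emph{lower semicomputable} if the relation
$q<d(w)$, for rational $q$, is c.e.  A real is \emph{left-c.e.} if the
set of rationals below it is c.e.

A probability measure $\nu$ on $\seqs$ is identified with its values
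$\nu(w)$ on cylinders.  It is \emph{positive} if all these values are
nonzero.  A positive $\nu$ is \emph{well-balanced} \cite{Fenner} if
$\nu(w)\leq C\beta^{|w|}$ for some constants $C$ and $\beta<1$.

Let $\nu$ be positive and $s\geq 0$.  The \emph{mass} of a function
$d\colon\strs\to[0,\infty)$ is $\rho(w)=\nu(w)^s d(w)$.  We call $d$ a
\emph{$\nu$-$s$-supergale} if $\rho(w)\geq\rho(w0)+\rho(w1)$ for all
$w$, and a \emph{$\nu$-$s$-gale} if equality always holds.  The mass of
a gale is therefore a finite measure.  Every supergale satisfies
\begin{equation}\label{eqn:kraft}
\sum_{w\in P}\nu(w)^s d(w)\leq d(\lambda)
\end{equation}
for all prefix-free sets $P$ \cite[Lemma 3.3]{Lutz}.  A supergale is
\emph{constructive} if $d$ itself is lower semicomputable.  It
\emph{succeeds} on $z\in\seqs$ if it is unbounded on the prefixes of
$z$, and $\success{d}$ is the set of such $z$.  The \emph{constructive
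$\nu$-dimension} $\dim_\nu(X)$ is the infimum of those $s$ for which
$X\subseteq\success{d}$ for some constructive $\nu$-$s$-supergale $d$.

If $\nu$ is computable, then $w\mapsto\nu(w)$ is a constructive
$\nu$-$s$-supergale.  If also $s$ is left-c.e., then $\nu(w)^{-s}$ is
lower semicomputable, and so $w\mapsto\nu(w)^{1-s}$ is a constructive
$\nu$-$s$-gale.  A $\nu$-$s$-supergale is a $\nu$-$s'$-supergale for
every $s'\geq s$.

We write $K$ for prefix-free complexity and $s\upto k$ for the first
$k$ bits of $s$ after the binary point.  These bits also serve as the
oracle $s$.  The real $s$ is \emph{$K$-trivial} if
$K(s\upto k)\leq K(k)+O(1)$.  All computable reals and some
noncomputable left-c.e.\ reals are $K$-trivial \cite[Chapter 11]{DH}.
The real $s$ is \emph{complex} \cite{KMS} if there is a computable $g$
with $K(s\upto g(k))\geq k$ for all $k$.  Complex reals are not
$K$-trivial.  Martin-L\"of random reals, including the left-c.e.\ real
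$\Omega$, are complex.  We need two known theorems.

\begin{theorem}[Coding theorem; see \cite{DH}]\label{thm:coding}
If $b\colon\strs\to[0,\infty)$ is lower semicomputable relative to an
oracle $A$ and $\sum_x b(x)<\infty$, then $b(x)=O(2^{-K^A(x)})$.
\end{theorem}

\begin{theorem}[Hirschfeldt and Nies; see \cite{Nies}]\label{thm:low}
If $A$ is $K$-trivial, then $K(x)\leq K^A(x)+O(1)$.
\end{theorem}

\section{Main Result}

When $s$ is left-c.e.\ but not computable, the mass of a constructive
supergale need not be lower semicomputable.  If the approximation to
$s$ rises by $\delta$, then the mass at $w$ can shrink by a factor of
$\nu(w)^\delta$ with no decrease in $d(w)$.  A supergale can hold the
released mass in reserve until it learns where that mass is needed.  A
gale has to put it somewhere.  We determine when this difference
matters, for the following measures.

\begin{definition}
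A positive probability measure $\nu$ is \emph{strongly positive} if
the ratios $\nu(wb)/\nu(w)$, for $w\in\strs$ and $b\in\two$, are
bounded away from zero.  Equivalently, for some integer $L\geq 1$,
\begin{equation}\label{eqn:L}
2^{-L}\leq\frac{\nu(wb)}{\nu(w)}\leq 2^{-1/L}
\qquad\mbox{for all $w$ and $b$.}
\end{equation}
\end{definition}

Such measures are well-balanced.  They include the uniform measure and
all nondegenerate Bernoulli measures.

\begin{theorem}\label{thm:main}
Let $\nu$ be a strongly positive computable probability measure, and
let $0<s<1$.  The following are equivalent.
\begin{enumerate}
\item[(a)] $s$ is left-c.e.\ and $K$-trivial.
\item[(b)] Some constructive $\nu$-$s$-gale $D$ satisfies
$\success{d}\subseteq\success{D}$ for all constructive
$\nu$-$s$-supergales $d$.
\item[(c)] Whenever a constructive $\nu$-$s$-supergale succeeds on a
sequence $z$, some constructive $\nu$-$s$-gale succeeds on $z$.
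\end{enumerate}
\end{theorem}

Clearly (b) implies (c).  We prove that (a) implies (b) in
Section~\ref{sec:suff}, and that (c) implies (a) in
Sections~\ref{sec:guard}--\ref{sec:nec}.

\subsection{Sufficiency}\label{sec:suff}

\begin{theorem}\label{thm:suff}
Let $\nu$ be a positive computable probability measure, and let
$s\geq 0$ be left-c.e.\ and $K$-trivial.  Then
\[ D(w)=\nu(w)^{-s}\sum_{u\;\colon\;w\pref u0^\infty}2^{-K(u)} \]
is a constructive $\nu$-$s$-gale, and $\success{d}\subseteq\success{D}$
for every constructive $\nu$-$s$-supergale $d$.
\end{theorem}

Fenner's construction pays separately for each string on which $d$ is
large.  We instead count what has been paid for the extensions of a
string toward the string itself.  A similar idea underlies Miller's
optimal covers \cite{Miller} and the equivalence of vehement and strong
randomness \cite[Section 8]{HHSY}.

\medskip

\begin{myproof}
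The sum is a lower semicomputable finite measure, so $D$ is a
constructive gale.  Given $d$, scale it so that $d(\lambda)\leq 1$.
For each $i$, enumerate $U_i=\{w\mid d(w)>4^i\}$ without repetition.
Using the oracle $s$, compute rationals $f(w)$ with
$\nu(w)^s\leq f(w)\leq 2\nu(w)^s$.

When $w$ enters $U_i$ we give it a weight $b_i(w)$.  The weight is $0$
if a proper prefix of $w$ entered earlier.  Otherwise it is the least
nonnegative amount that brings the total weight so far on strings
$u\sqsupseteq w$ to at least $f(w)$.  Strings outside $U_i$ have weight
$0$.

If $w$ receives positive weight, then from that time on the total
weight on strings $u\sqsupseteq w$ is exactly $f(w)$.  At any stage,
the minimal strings of positive weight form a prefix-free subset of
$U_i$.  By (\ref{eqn:kraft}), $\sum_u b_i(u)\leq 2\cdot 4^{-i}$.  Hence
$b=\sum_i 2^i b_i$ is summable and lower semicomputable relative to
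$s$.  Theorems~\ref{thm:coding} and \ref{thm:low} give a constant $C$
with $b(u)\leq C2^{-K(u)}$ for all $u$.

Let $z\in\success{d}$ and $i\in\nums$, and let $w$ be the first prefix
of $z$ to enter $U_i$.  No proper prefix of $w$ entered earlier, so
$\sum_{u\sqsupseteq w}b_i(u)\geq\nu(w)^s$.  Thus $D(w)\geq 2^i/C$, and
$z\in\success{D}$.
\end{myproof}

\subsection{Reduction to a single gale}\label{sec:guard}

Let $\nu$ and $s$ be as in Theorem~\ref{thm:main}, and assume (c).
Until the end of that theorem's proof, all gales and supergales have
exponent $s$.

\begin{lemma}\label{lem:leftce}
The real $s$ is left-c.e.
\end{lemma}

\begin{myproof}
Fix a rational $p\in(0,s)$.  The function that equals $\nu(w)^{-p}$ on
prefixes of $0^\infty$ and vanishes elsewhere is a constructive
supergale succeeding on $0^\infty$.  By (c), there is a constructive
gale $D$ with $D(\lambda)>0$.  For rational $q$, the sums
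$\sum_{|w|=n}\nu(w)^qD(w)$ are left-c.e.\ uniformly in $n$ and $q$.
They are at most $D(\lambda)$ if $q\geq s$.  If $q<s$, they are at least
$2^{(s-q)n/L}D(\lambda)$.  Fix an integer $C>D(\lambda)$.  Then $q<s$
iff one of these sums exceeds $C$.
\end{myproof}

Lutz \cite[Theorem 3.6]{Lutz} obtained optimal supergales for computable
exponents.  We need the same fact for left-c.e.\ exponents.

\begin{lemma}\label{lem:optimal}
There is a constructive supergale $d^*$ such that $d=O(d^*)$ for every
constructive supergale $d$.
\end{lemma}

\begin{myproof}
Call a finitely supported function $f$ from $\strs$ to the nonnegative
rationals \emph{strict} if $f(\lambda)<1$ and
\[ f(w)>\sum_{b\in\two}\left(\frac{\nu(wb)}{\nu(w)}\right)^{s}f(wb)
\qquad\mbox{whenever $f(w0)+f(w1)>0$.} \]
Since $s$ is left-c.e., strictness is a c.e.\ property.  Regard the
$e$th program as listing finitely supported functions.  Starting from
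the zero function, accept its outputs in order, each one after
verifying that it is strict and at least its predecessor.  The supremum
$d_e$ of the accepted functions is a supergale with
$d_e(\lambda)\leq 1$, constructive uniformly in $e$.  Put
$d^*=\sum_e2^{-e}d_e$.

Given $d$, add $\nu$ to it and scale, so that $d>0$ everywhere and
$d(\lambda)<1$.  Any finitely supported $g<d$ lies below a strict
$f<d$.  Indeed, take $N$ large and $\eta>0$ small, let $f(w)$ be a close
rational approximation to $(1-\eta)^{|w|+1}d(w)$ for $|w|\leq N$, and
let $f$ vanish elsewhere.  The condition $f<d$ is c.e., so by searching
we can compute a nondecreasing sequence of strict functions converging
to $d$.  Thus $d$ is one of the $d_e$.
\end{myproof}

Say that a gale $D$ \emph{guards} a supergale $d$ if there is a
constant $c$ such that every $w$ with $d(w)\geq c$ has a prefix $u$
with $D(u)\geq 1$.  The next lemma adapts a finite extension argument
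that is standard in the study of lowness \cite{Nies,BM}.

\begin{lemma}\label{lem:guard}
For some string $v$, the measure $\nu_v(w)=\nu(vw)/\nu(v)$ has an
everywhere positive constructive gale $D$, with $D(\lambda)<1$, that
guards every constructive $\nu_v$-$s$-supergale.
\end{lemma}

\begin{myproof}
We claim that there are a string $v$, a constant $c$, and a
constructive $\nu$-$s$-gale $E$ with $E(v)<1$, such that whenever
$d^*(vw)\geq c$ there is a $u\prefeq w$ with $E(vu)\geq 1$.

Suppose not, and list the constructive gales, noneffectively, as
$D_0,D_1,\ldots$\,.  Let $v_0=\lambda$.  Suppose that
$\sum_{i<e}q_iD_i<1$ on all prefixes of $v_e$.  Choose a rational
$q_e>0$ so small that $E=\sum_{i\leq e}q_iD_i$ is also less than $1$
there.  As the claim fails, there is a $v_{e+1}\sqsupset v_e$ with
$d^*(v_{e+1})\geq d^*(v_e)+1$ and with $E<1$ on all its prefixes.  Then
$d^*$ succeeds on $z=\lim_e v_e$, while each $D_e$ is bounded by
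$1/q_e$ along $z$.  This contradicts (c) and proves the claim.

Put $D(w)=E(vw)+q\,\nu_v(w)^{1-s}$ for a small rational $q>0$.  Given a
constructive $\nu_v$-$s$-supergale $d$, define $d'(vw)=d(w)$, let $d'$
equal a fixed integer above $d(\lambda)$ on the proper prefixes of $v$,
and let it vanish elsewhere.  This is a constructive
$\nu$-$s$-supergale, so $d'=O(d^*)$.  Hence $D$ guards $d$.
\end{myproof}

The measure $\nu_v$ is computable and satisfies (\ref{eqn:L}).  Our
remaining goal concerns only $s$, so we rename $\nu_v$ as $\nu$.  Fix
$D$ as in the lemma, let $\rho$ be its mass, and put
$\alpha=D(\lambda)<1$.

\begin{lemma}\label{lem:approx}
There are a computable sequence of rationals $0\leq s_0<s_1<\cdots$
converging to $s$, and a computable sequence of positive rational-valued
additive functions $\rho_t$ on $\two^{\leq t}$, such that for each $w$
the numbers $\rho_t(w)\nu(w)^{-s_t}$, $t\geq|w|$, increase to $D(w)$.
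\end{lemma}

\begin{myproof}
Fix computable approximations to $s$ and $D$ from strictly below.  At
stage $t$, search for $s_t$ and $\rho_t$ such that $s_t$, and each
$\rho_t(w)\nu(w)^{-s_t}$ with $|w|\leq t$, lies strictly below its
intended limit, strictly above the $t$th approximation to that limit,
and strictly above its previous value, if any.  These conditions are
c.e.  They can be met: take $\eta>0$ small, choose $\rho_t$ close to
$(1-\eta)\rho$ on $\two^t$ and extend it additively, and choose $s_t$
close to $s$.
\end{myproof}

Put $\alpha_t=\rho_t(\lambda)$, so that $\alpha_t$ increases to
$\alpha$.  Note that $\rho_t(w)\to\rho(w)$, and write $\rho_\infty=\rho$
and $s_\infty=s$.  If $A\subseteq\seqs$ is determined by the first $m$
bits and $m\leq t<t'\leq\infty$, then Lemma~\ref{lem:approx} and
(\ref{eqn:L}) give
\begin{equation}\label{eqn:mult}
\rho_{t'}(A)\geq 2^{-Lm(s_{t'}-s_t)}\rho_t(A).
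\end{equation}
Since $\rho_t(A)<1$, it follows that
\begin{equation}\label{eqn:add}
\rho_t(A)-\rho_{t'}(A)\leq Lm(s_{t'}-s_t).
\end{equation}
These inequalities limit how fast the gale can move its mass.

\subsection{Forcing the gale to place mass}

We now build supergales that use the same mass again each time the
approximation to $s$ rises by $1/n$.  Fix an integer
$\Lambda\geq 2L^2/(1-s)$.

\begin{definition}\label{def:trap}
A \emph{trap} consists of
\begin{enumerate}
\item integers $n\geq 2/s$ and $\ell\geq 1$, and a \emph{pattern} that
prescribes the bits in a set of positions $F\subseteq[0,n)$, such that
for every $m$ the set $F\cup[n,n+\ell)$ has at most $m/\Lambda$
elements less than $m$;
\item a c.e.\ set of \emph{moves} $(\sigma,y)$, with $\sigma\in[0,s]$
rational and $y\in\two^\ell$, such that the first coordinates of
distinct moves differ by at least $1/n$.
\end{enumerate}
The \emph{region} $X$ of the trap is the set of sequences that agree
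with the pattern.  The \emph{target} $B(y)$ is the set of sequences in
$X$ that have $y$ in positions $[n,n+\ell)$.
\end{definition}

The first condition implies $\ell\leq n$.  The $2^\ell$ targets of a
trap are disjoint, so at any stage $t\geq 2n$ we can find a $y$ with
$\rho_t(B(y))\leq 2^{-\ell}$.

\begin{lemma}\label{lem:trap}
Consider a sequence of traps with computable parameters $n_e,\ell_e$,
computable patterns, and uniformly c.e.\ sets of moves.  Let the
\emph{weights} $a_e\geq 2^{-n_e}$ be uniformly left-c.e., with
$\sum_e a_e<\infty$.  Then there is a $\gamma>0$ such that
\[ \rho(B_e(y))\geq\gamma a_e \]
for every $e$ and every move $(\sigma,y)$ of trap $e$ with
$s-\sigma\leq 1/n_e$.
\end{lemma}

\begin{myproof}
First consider one trap.  Let $\theta_y$ be the probability measure
that generates a sequence from left to right as follows.  It follows
the pattern on $F$, uses the conditional probabilities of $\nu$ at the
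other positions below $n$, and then writes $y0^\infty$.  For
$|w|\leq n$ the value $\theta_y(w)$ is independent of $y$; call it
$\theta(w)$.  Define
\[ d(w)=\begin{cases}
2L\,\nu(w)^{-s}\theta(w) & \mbox{if $|w|\leq n$,}\\[2pt]
\sum_{(\sigma,y)}\nu(w)^{-\sigma}\theta_y(w) & \mbox{if $|w|>n$,}
\end{cases} \]
where the sum is over the moves.  This function is lower
semicomputable.  The supergale inequality is clear for $|w|<n$.  It
holds for $|w|>n$ because each $\nu(w)^{s-\sigma}$ is nonincreasing
along paths.  For $|w|=n$, the spacing of the moves shows that the
masses at $w0$ and $w1$ add up to at most
\[ \theta(w)\sum_{(\sigma,y)}\nu(w)^{s-\sigma}
\leq\theta(w)\sum_{j\geq 0}\bigl(2^{-n/L}\bigr)^{j/n}
\leq 2L\,\theta(w). \]
So $d$ is a constructive supergale with $d(\lambda)=2L$.

Let $d_e$ be this supergale for trap $e$.  Then $\sum_e a_ed_e$ is a
constructive supergale, and $D$ guards it with some constant $c\geq 1$.
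Fix $e$ and a move $(\sigma,y)$ as in the statement, and drop the
subscript $e$.  Note that $\sigma\geq s/2$.

A string $u$ of length at most $n+\ell$ has at most $|u|/\Lambda$
prescribed positions, so
\[ \theta_y(u)\leq 2^{L|u|/\Lambda}\nu(u)
\leq 2^{L|u|/\Lambda-(1-s)|u|/L}\nu(u)^s\leq\nu(u)^s. \]
Call $x\in\two^{n+\ell}$ \emph{free} if $\theta_y(x)>0$ and $D<1$ on
all prefixes of $x$.  Apply (\ref{eqn:kraft}) to the minimal strings
$u$ with $|u|\leq n+\ell$ and $D(u)\geq 1$.  By the last display, their
total $\theta_y$-measure is at most $\alpha$.  Hence
\begin{equation}\label{eqn:free}
\sum_{x\ {\rm free}}\theta_y(x)\geq 1-\alpha.
\end{equation}

Let $x$ be free, and let $w=x0^j$, where $j$ is least such that
$a\,\nu(w)^{-\sigma}\theta_y(x)\geq c$.  By the choice of $c$, some
$u\prefeq w$ has $D(u)\geq 1$.  This $u$ must be longer than $x$.
Therefore $j\geq 1$ and
\[ \rho(x)\geq\rho(u)\geq\nu(u)^s\geq\nu(w)^s. \]
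Put $\xi=2^{-L}a\,\theta_y(x)/c$.  By the minimality of $j$ we have
$\nu(w)^\sigma\geq\xi$.  Since $a\geq 2^{-n}$ and
$\theta_y(x)\geq 2^{-Ln}$, we also have $\xi\geq 2^{-c_1n}$, where
$c_1=2L+1+\log_2c$.  Finally $(s-\sigma)/\sigma\leq 2/(sn)$, so
\[ \rho(x)\geq\xi^{s/\sigma}=\xi\cdot\xi^{(s-\sigma)/\sigma}
\geq 2^{-2c_1/s}\xi. \]
The cylinders of free strings lie in $B(y)$.  Summing over them and
using (\ref{eqn:free}) proves the lemma with
$\gamma=(1-\alpha)2^{-L-2c_1/s}/c$.
\end{myproof}

\subsection{Necessity}\label{sec:nec}

We will always choose targets that are nearly empty at the time of the
move.  The gale can fill a target with new mass, which increases
$\alpha_t$, or with old mass released by later increases of $s_t$.  We
use two families of traps, each designed to make the second source
inadequate.  In the first family many traps move in rotation, and the
gale cannot keep enough old mass in all their regions.  Put
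\[ h_k=4^{4^k}. \]

\begin{lemma}\label{lem:fast}
Let $f$ be a computable function with positive integer values.  For
all sufficiently large $k$ and all $t$,
\[ \alpha-\alpha_t\leq 1/h_k\quad\mbox{implies}\quad s-s_t\leq 1/f(k). \]
\end{lemma}

\begin{myproof}
For each $k$ let $r=4^k$ and $R=2^r$, so that $h_k=R^2$.  Computably
choose an integer $n\geq\max\{f(k),\,2/s,\,3\Lambda rR^2\}$.  We use $R$
traps, numbered $0,\ldots,R-1$, each with this $n$, with $\ell=2r$, and
with weight $2^{-k}/R\geq 2^{-n}$.  The pattern of a trap is its
number, written in positions $[\Lambda r,\Lambda r+r)$.  The first
condition of Definition~\ref{def:trap} holds because $n\geq 3\Lambda r$.
The $R$ regions partition $\seqs$.

For each $j\in\nums$ with $j/(nR)<s$, let $t_j$ be the first stage
$t\geq 2n$ with $s_t>j/(nR)$.  Give trap $j\bmod R$ a move
$(j/(nR),y)$ whose target has $\rho_{t_j}$-mass at most $R^{-2}$.
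Apply Lemma~\ref{lem:trap} to the traps for all $k$ together, and let
$\gamma$ be the resulting constant.

Fix $k$, and let $J$ be the greatest integer with $J/(nR)<s$.  Then
$J\geq R$, and the moves numbered $j=J+1-i$, for $1\leq i\leq R$,
belong to different traps.  Since $\rho(\seqs)<1$ and
$\sum_{i\leq R}1/i>r/2$, there is an $i$ for which the corresponding
region $X$ satisfies
\[ i\,\rho(X)\leq 2/r. \]
Let $B$ be the target of this move, and put $t=t_j$ and $\Delta=s-s_t$.
Then
\[ \Delta\leq s-\frac{j}{nR}\leq\frac{i}{nR}\leq\frac1n, \]
and so $\rho(B)\geq\gamma 2^{-k}/R$.

We bound the mass that leaves the complement of $B$ after stage $t$.
The set $X-B$ is determined by $2n$ bits.  By (\ref{eqn:mult}) and
convexity,
\[ \rho_t(X-B)-\rho(X-B)\leq\bigl(4^{Ln\Delta}-1\bigr)\rho(X)
\leq 4^Ln\Delta\,\rho(X)\leq\frac{2\cdot 4^L}{rR}. \]
The set $\seqs-X$ is determined by $\Lambda r+r\leq n/R^2$ bits.  By
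(\ref{eqn:add}),
\[ \rho_t(\seqs-X)-\rho(\seqs-X)\leq L/R^2. \]
Adding the changes on $B$, $X-B$, and $\seqs-X$, we obtain
\[ \alpha-\alpha_t\geq
\frac1R\left(\gamma 2^{-k}-2\cdot 4^{L-k}-\frac{L+1}{R}\right). \]
For large $k$ this exceeds $1/R^2$.  Any stage $t'$ with
$\alpha-\alpha_{t'}\leq 1/h_k$ is then later than $t$, and so
$s-s_{t'}\leq\Delta\leq 1/f(k)$.
\end{myproof}

The point is that $h_k$ does not depend on $f$.  We can therefore fix
$2h_k$ widely separated scales first, and still approximate $s$ beyond
the finest of them in at most $h_k$ attempts.

\medskip

\begin{myproof}[Proof that (c) implies (a)]
By Lemma~\ref{lem:leftce}, it remains to show that $s$ is $K$-trivial.

\smallskip\noindent\emph{The traps.}
Put $\epsilon_k=2^{-k}h_k^{-2}$.  We use traps $e=1,2,\ldots$, arranged
in consecutive groups for $k=0,1,\ldots$\,.  Group $k$ contains $2h_k$
traps, which are said to have \emph{rank} $k$.  For a trap $e$ of rank
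$k$, set
\[ \ell_e=\log_2(1/\epsilon_k),\qquad
a_e=\frac{2^{-K(k)}+2^{-k}}{2h_k}, \]
and, starting from $n_0=1$, computably choose an integer
\[ n_e\geq\max\{2/s,\;1+\Lambda(e+\ell_e),\;2n_{e-1}/\epsilon_k\}. \]
The pattern of trap $e$ has a $1$ at position $n_e-1$ and a $0$ at each
position $n_{e'}-1$ with $1\leq e'<e$.  Thus the regions of all the
traps are pairwise disjoint.  The middle bound on the numbers $n_e$
gives the first condition of Definition~\ref{def:trap}.  The weights
are uniformly left-c.e.\ and summable, and
$a_e\geq\epsilon_k\geq 2^{-n_e}$.

Let $N_k$ be the largest $n_e$ of rank $k$.  For each $q\in\nums$ with
$q/h_k<\alpha$, call the first stage $t\geq 2N_k$ with
$\alpha_t>q/h_k$ a \emph{$k$-checkpoint}.  There are at most $h_k$ of
these stages, and we can decide whether a given stage is one.  A trap
$e$ of rank $k$ moves at the first $k$-checkpoint.  It moves again at
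each later $k$-checkpoint $t$ at which $s_t$ exceeds the first
coordinate of its previous move by at least $1/n_e$.  Its move at stage
$t$ is $(s_t,y)$, where $y$ is chosen so that
$\rho_t(B_e(y))\leq\epsilon_k$.  Let $\gamma$ be the constant that
Lemma~\ref{lem:trap} gives for this family.

Call such a move \emph{live} at stage $t'\geq t$ if
$s_{t'}-s_t\leq\epsilon_k/n_e$.  Its \emph{value} is the supremum of
$\rho_{t'}(B_e(y))$ over the stages $t'$ at which it is live.  The
values are uniformly left-c.e.  At any stage, each trap has at most one
live move.

\smallskip\noindent\emph{The sum of all values is finite.}
Take finitely many moves, indexed by $\kappa$.  Suppose that move
$\kappa$ has rank $k_\kappa$, parameter $n_\kappa$, and target
$B_\kappa$, and that it is made at stage $t_\kappa$ and is live at stage
$t'_\kappa$.  For each $t$ let
$I_t=\{\kappa\mid t_\kappa\leq t<t'_\kappa\}$.  The moves in $I_t$
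belong to different traps, so their targets are disjoint.  If $I_t$ is
nonempty, the union of these targets is determined by the first
$2\max_{\kappa\in I_t}n_\kappa\leq t$ bits.  Applying (\ref{eqn:add})
to the complement of the union gives
\[ \sum_{\kappa\in I_t}\bigl(\rho_{t+1}(B_\kappa)-\rho_t(B_\kappa)\bigr)
\leq\alpha_{t+1}-\alpha_t+2L(s_{t+1}-s_t)\sum_{\kappa\in I_t}n_\kappa. \]
Now sum over $t$.  Both $\rho_{t_\kappa}(B_\kappa)$ and
$n_\kappa(s_{t'_\kappa}-s_{t_\kappa})$ are at most
$\epsilon_{k_\kappa}$, and there are at most $2h_k^2$ moves of rank $k$.
Hence
\[ \sum_\kappa\rho_{t'_\kappa}(B_\kappa)
\leq\alpha+(2L+1)\sum_k2h_k^2\epsilon_k\leq 1+4(2L+1). \]
This bound is independent of the moves and live stages chosen.

\smallskip\noindent\emph{Moves close to $s$ have large total value.}
Let $t^*$ be the last $k$-checkpoint, so that
$\alpha-\alpha_{t^*}\leq 1/h_k$.  By Lemma~\ref{lem:fast} with
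$f(k)=2N_k/\epsilon_k$, for all large $k$ we have
\begin{equation}\label{eqn:close}
s-s_{t^*}\leq\epsilon_k/(2N_k).
\end{equation}
Fix such a $k$.  For a trap $e$ of rank $k$, let $\sigma_e$ be the
first coordinate of its last move.  Then
$0\leq s_{t^*}-\sigma_e<1/n_e$.  Call $e$ \emph{bad} if
\[ s_{t^*}-\sigma_e\in\left(\frac{\epsilon_k}{2n_e},\frac1{n_e}\right). \]
These intervals are pairwise disjoint, by the last bound in the choice
of $n_e$.  Each $\sigma_e$ is $s_t$ for some $k$-checkpoint $t$, so
$s_{t^*}-\sigma_e$ takes at most $h_k$ values.  Thus at most $h_k$
traps of rank $k$ are bad.

For each of the others, (\ref{eqn:close}) gives
$s-\sigma_e\leq\epsilon_k/n_e$.  Its last move therefore stays live
forever, and the value of that move is at least the $\rho$-measure of
its target.  By Lemma~\ref{lem:trap}, this is at least $\gamma a_e$.
So the moves of rank $k$ with $0\leq s-\sigma\leq 2^{-k}$ have total
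value at least $\gamma 2^{-K(k)-1}$.

\smallskip\noindent\emph{Conclusion.}
For $x\in\two^k$, let $b(x)$ be the total value of the moves
$(\sigma,y)$ of rank $k$ with $|\sigma-0.x|\leq 2^{-k}$.  The function
$b$ is lower semicomputable.  It is summable, since each move is
counted for at most three strings.  For all large $k$ we have
$b(s\upto k)\geq\gamma 2^{-K(k)-1}$.  By Theorem~\ref{thm:coding},
$K(s\upto k)\leq K(k)+O(1)$.
\end{myproof}

This completes the proof of Theorem~\ref{thm:main}.  Although gales and
supergales define the same dimension, they can thus disagree about
whether the infimum is attained.

\begin{corollary}
Let $\nu$ be a strongly positive computable probability measure, and
let $s\in(0,1)$ be left-c.e.\ but not $K$-trivial, for example
$s=\Omega$.  There is a sequence $z$ with $\dim_\nu(\{z\})=s$ on which
some constructive $\nu$-$s$-supergale succeeds and every constructive
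$\nu$-$s$-gale is bounded.
\end{corollary}

\begin{myproof}
Let $z$ witness the failure of (c), so that $\dim_\nu(\{z\})\leq s$.
If the inequality were strict, Theorem~\ref{thm:suff} would give a
constructive $\nu$-$q$-gale $D$ succeeding on $z$ for some rational
$q<s$.  Then $\nu(w)^{q-s}D(w)$ would be a constructive $\nu$-$s$-gale
succeeding on $z$.
\end{myproof}

\subsection{Well-balanced measures}

The bound (\ref{eqn:mult}) comes from a lower bound on $\nu$, whereas
Fenner's balance condition is an upper bound.  If $\nu$ has very small
cylinders, a gale can store mass in them and recover it after a very
small increase in the exponent.  A complex exponent supplies enough
such increases.

\begin{theorem}\label{thm:lopsided}
Let $s\in(0,1)$ be left-c.e.\ and complex.  There is a well-balanced
computable probability measure $\nu$ such that for every constructive
$\nu$-$s$-supergale $d$ there is a constructive $\nu$-$s$-gale $D$ with
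$\success{d}\subseteq\success{D}$.
\end{theorem}

\begin{myproof}
Let $g$ be computable with $K(s\upto g(k))\geq k$.  Let $T$ be the set
of concatenations of the words $0$, $10$, and $11$.  Each string is
either in $T$ or of the form $v1$ with $v\in T$, and not both.  Put
$\nu(\lambda)=1$.  Given $\nu(v)$ for $v\in T$, define the following
numbers, all depending on $v$:
\[ k=\lceil 1/\nu(v)\rceil,\qquad N=2^{g(k)},\qquad G=Nk^2,\qquad
\epsilon=2^{-G},\qquad p=(1-\epsilon)/2. \]
Set $\nu(v0)=\epsilon\nu(v)$ and $\nu(v10)=\nu(v11)=p\nu(v)$.  Since
$\epsilon\leq 1/2$ and $1/4\leq p\leq 1/2$, we have
$0<\nu(w)\leq 2^{-(|w|-1)/2}$ for all $w$.  So $\nu$ is computable and
well-balanced.

Let $d$ be given, with $d(\lambda)\leq 1$.  For $v\in T$ we have
$d(v1)\leq 2d(v)$.  It is therefore enough to find a constructive gale
$D$ with $D\geq d$ on $T$.  Fix computable nondecreasing approximations
$s_t<s$ and $d_t\leq d$ by nonnegative rationals.

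\smallskip\noindent\emph{Approximating $d$ by Lipschitz functions of $s$.}
Let $w=v1b$, with $v\in T$ and $b\in\two$, and note that
$d(w)\leq 1/\nu(w)\leq 4k$.  Let $J$ be the greatest integer with
$J/N<s$.  For $0\leq j\leq J$ let $t(j)$ be the first stage with
$s_t>j/N$.  Define $\phi_w$ on $[0,(J+1)/N]$ by linear interpolation
from
\[ \phi_w(0)=0,\qquad \phi_w((j+1)/N)=d_{t(j)}(w). \]
This function is nondecreasing with slope at most $4Nk$, and
$\phi_w(s)\leq d(w)$.  We can compute $\phi_w(q)$ from $w$ and a
rational $q\in[0,s)$.

Suppose that $d(w)-\phi_w(s)>\nu(v)$.  Then there is an integer
$i\leq 4k^2$ with $\phi_w(s)\leq i\nu(v)<d(w)$.  From $w$ and $i$ we can
find a stage $t$ with $d_t(w)>i\nu(v)$.  If $J\geq 1$, then
$d_t(w)>\phi_w(J/N)=d_{t(J-1)}(w)$, so $t>t(J-1)$.  Hence
$s-s_t\leq 2/N$, and this also holds if $J=0$.  A constant number of
further bits now determines $s\upto g(k)$.  Since $|w|=O(\log k+1)$, we
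get
\[ k\leq K(s\upto g(k))=O(\log k+1), \]
which is possible for only finitely many $v$.  Thus there is an integer
$C$ such that, for all $v\in T$ and $b\in\two$,
\[ d(v1b)\leq\phi_{v1b}(s)+C\nu(v)\leq d(v1b)+C\nu(v). \]

\smallskip\noindent\emph{The gale.}
Choose an integer $M$ with $M(1-2^{-s})\geq 2C+16$.  Put $d^+=d+M\nu$
and
\[ \psi_{v1b}(q)=\phi_{v1b}(q)+C\nu(v)+M\nu(v1b),\qquad
\Psi_v=\psi_{v10}+\psi_{v11}. \]
Define $D(\lambda)=2^sd^+(\lambda)$ and, recursively for $v\in T$,
\[ D(v1)=\Psi_v(s),\qquad D(v1b)=2^s\psi_{v1b}(s),\qquad
D(v0)=\epsilon^{-s}E(v), \]
where $E(v)=D(v)-(1-\epsilon)^s\Psi_v(s)$.  The gale equation holds at
$v$ and at $v1$ by definition.

We show by induction that $D\geq 2^sd^+$ on $T$.  This is immediate at
$\lambda$ and at each $v1b$.  Assume it at $v$.  Since $d$ is a
supergale and $\epsilon^{1+s}+2p^{1+s}\leq 2^{-s}$,
\[ d^+(v)\geq\epsilon^sd^+(v0)+p^s\bigl(d^+(v10)+d^+(v11)\bigr)
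+(2C+16)\nu(v). \]
Also $(1-\epsilon)^s=2^sp^s$ and
$\Psi_v(s)\leq d^+(v10)+d^+(v11)+2C\nu(v)$.  Therefore
\[ E(v)\geq 2^s\bigl(\epsilon^sd^+(v0)+16\nu(v)\bigr). \]
This gives the inequality at $v0$, and it also shows that
$E(v)\geq 16/k$.

\smallskip\noindent\emph{Constructivity.}
The values $D(\lambda)$, $D(v1)$, and $D(v1b)$ are plainly uniformly
left-c.e.  Suppose that we can enumerate the rationals $A<D(v)$.  The
slope of $\Psi_v$ is at most $8Nk\leq GE(v)/2$.  So for each such $A$
and each rational $q\in[0,s)$,
\begin{align*}
A-(1-\epsilon)^q\Psi_v(q)
&\leq D(v)-(1-\epsilon)^s\Psi_v(q)\\
&\leq E(v)\bigl(1+G(s-q)/2\bigr)\\
&\leq 2^{G(s-q)}E(v).
\end{align*}
Multiplying by $\epsilon^{-q}=2^{Gq}$, we get
\[ \epsilon^{-q}\bigl(A-(1-\epsilon)^q\Psi_v(q)\bigr)\leq D(v0). \]
The left side is computable from $v$, $A$, and $q$, and it tends to
$D(v0)$ as $A\to D(v)$ and $q\to s$.  We can therefore enumerate the
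rationals below $D(v0)$, uniformly.  Thus $D$ is constructive.
\end{myproof}

\noindent{\bf Remark.}  The proof of Lemma~\ref{lem:optimal} uses only
that $s$ is left-c.e.\ and that $\nu$ is positive and computable.  So we
may apply the last construction to $d^*$.  The resulting gale dominates
every constructive $\nu$-$s$-gale, up to a constant factor, on $T$, and
hence on all strings by the gale equation.  For these $\nu$ and $s$
there is thus a multiplicatively optimal constructive gale.

\section{Further Research}

For which $s\in(0,1)$ do gales match supergales with respect to
\emph{some} well-balanced computable measure?  The argument of
Lemma~\ref{lem:leftce} shows that such an $s$ must be left-c.e.  By
Theorems~\ref{thm:suff} and \ref{thm:lopsided}, it suffices that $s$
also be either $K$-trivial or complex.  We do not know what happens
between these two classes.

The cylinders in Theorem~\ref{thm:lopsided} shrink extremely fast along
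some sequences, so there is much room between that example and strong
positivity.  Does Theorem~\ref{thm:main} hold for every well-balanced
computable $\nu$ such that $\log(1/\nu(w))$ is bounded by a polynomial
in $|w|$?

\end{document}
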